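# Tracking Pure Random Search in the Presence of Noise: Three Incumbents and the Least Expected Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imitating pure random search by noisy pairwise comparisons at a prescribed confidence is known to require infinite expected work. We ask what changes if comparisons may be postponed by retaining several incumbents. The noise is normal with known variance, and algorithms do not use the locations of points. With one or two incumbents and finite expected work, no worst-case guarantee on rank improves on discarding points at random. With three, the best point so far can be retained at all times with probability $1-\alpha$, and the expected work per iteration is finite if the objective values have a density in $L^4$. Suppose also that the values are bounded, with density of order $y^{\beta-1}$ at height $y$ above the minimum. Then $k$ iterations cost $O(H_k(\log(1/\alpha)+\log\log k))$ expected evaluations, where $H_k$ is $k$, $k\log 2k$ or $k^{2/\beta}$ for $\beta>2$, $\beta=2$ or $\beta<2$. Even with unlimited memory this order cannot be improved, except on a set of $k$ of logarithmic density zero. For $\beta>2$ we find the best constant.

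**Key words:** Global optimisation, Noisy objective function, Pure random search, Sequential analysis, Subset selection

## 1. Introduction

We consider the problem

$$\text{minimise } g(x), \text{ subject to } x\in S, \tag{P}$$

where $g$ is a measurable function on $S\subseteq\mathbb R^d$ and each evaluation of $g$ carries an independent error. Except in Section 3.4, the errors are normal with mean zero and known variance $\sigma^2$. *Pure random search* (PRS) draws points $x_1,x_2,\dots$ independently from a distribution $\delta$ and keeps the best. We call the best of $x_1,\dots,x_k$ (the earliest, in a tie) the *PRS point* at time $k$.

Alexander, Bulger, Calvin, Romeijn and Sherriff [1] studied ways of approximating PRS under noise. Their algorithm ICARS tests each candidate against the incumbent at a prescribed confidence, and they proved that its expected work per iteration is infinite. Their alternative, ISSARS, prescribes the sample sizes and gives up the confidence. The difficulty comes from near ties, but a near tie has to be resolved only because there is room for just one incumbent. We therefore ask: *how many incumbents are needed to keep the PRS point at a prescribed confidence, and what is the least work with which this can be done?*

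Typically $m+1$ values lie within $t$ of one another with probability of order $t^m$, and separating them then takes about $t^{-2}$ evaluations. This suggests that three incumbents are the critical number. It does not say whether weaker guarantees are possible with fewer, or what an unending run must cost.

Related questions have been studied for bandits. Jang, Komiyama and Yamazaki [9] showed that identifying the best of finitely many arms, with confidence valid for all means, has infinite expected cost under normal priors. They avoid this by averaging the error over a known prior. The cost of that approach depends on the prior mass near ties, with a transition when gaps below $t$ have probability of order $t^2$ [13]. For arms arriving in a stream, one stored arm suffices if a gap or tolerance is given [2, 10]. If not, sublinear memory leads to unbounded worst-case cost [3].

For random search itself, Chia and Glynn [5] found limit laws under equal allocation. Zhou and Spall [14] obtained almost sure convergence and, for $\beta>2$, the limit law of noiseless PRS, using about $k^2/2$ evaluations in $k$ iterations. A transition at $\beta=2$ also occurs in the simple regret bounds of Carpentier and Valko [4]. These results concern the value of the reported point. Our aim is to retain the PRS point itself at every iteration, with no tolerance and no knowledge of the distribution of values. Retaining a subset goes back to Gupta [8], and elimination by sequential bounds to Paulson [12] (see also [6]). Iterated logarithms in the cost of sequential tests go back to Farrell [7].

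In Section 2 we show that fewer than three incumbents give no nontrivial worst-case rank guarantee at finite expected work. In Section 3 we give an algorithm with three incumbents and bound its work under a regularity condition. We then prove a matching lower bound that allows unlimited memory.

## 2. Algorithms with Several Incumbents

Write $Y_i=g(x_i)$, and let $p$ denote both the distribution of $Y_i$ and its distribution function. We study the following class.

**Search with $m$ incumbents**

- Step 0. Set $k=0$ and let the *pool* be empty.
- Step 1. Increment $k$. Generate $x_k\sim\delta$ and add it to the pool.
- Step 2. Evaluate points of the pool sequentially, and discard points permanently, so that at most $m$ remain.
- Step 3. Return to Step 1.

Decisions may depend on the indices of points, on all past observations and on auxiliary randomisation. They may not depend on the locations of points. ISSARS and ICARS (with a test based on the observations alone) have this form with $m=1$.

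Let $W_k$ be the number of evaluations in the first $k$ passes through the loop, with $W_k=\infty$ if these are never completed. We write $\mathsf P_y$ for probability given the sequence of values $y=(y_1,y_2,\dots)$, and $\mathsf P$ when the values are drawn from $p$. An algorithm *tracks PRS at confidence* $1-\alpha$ if, for every $y$, the $\mathsf P_y$-probability that it ever discards the current PRS point is at most $\alpha$.

In the proofs for normal noise we rescale so that $\sigma=1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

We use the standard change of measure inequality [11, Lemma 1]. Suppose a run is stopped at an almost surely finite stopping time, after $T_i$ evaluations of point $i$, and let $A$ be an event determined by the stopped run. Then

$$\frac12\sum_i (y_i-z_i)^2\,\mathsf E_yT_i\ \geqslant\ \mathrm{kl}(\mathsf P_y(A),\mathsf P_z(A)). \tag{1}$$

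Here $\mathrm{kl}$ is the binary relative entropy. It is jointly convex and satisfies $\mathrm{kl}(a,b)\geqslant a\log(1/b)-\log2$.

An algorithm can keep a uniformly random set of $m$ of the first $k$ points without making any evaluations. It then misses all of the $r$ best points with probability

$$\alpha_0=\binom{k-m}{r}\Big/\binom kr .$$

The next theorem shows what any improvement on this must cost.

THEOREM 2.1. *Let $1\leqslant r\leqslant k-m$ and $\alpha<\alpha_0$. Suppose that for all distinct $y_1,\dots,y_k$, an algorithm with $m$ incumbents has $\mathsf P_y$-probability at most $\alpha$ of completing pass $k$ with none of the $r$ best points in its pool. Then for every distribution $p$ there is $c>0$ such that*

$$\mathsf P(W_k\geqslant n)\geqslant c\,n^{-m/2}\qquad(n\geqslant1).$$

*In particular, $\mathsf EW_k=\infty$ if $m\leqslant2$.*

*Proof.* For real $v$, let $\mathsf P_v$ denote the law when all values equal $v$. Fix a set $A$ of $r$ indices. Consider the event that pass $k$ is completed within $n$ evaluations with no point of $A$ in the pool. Its probability is continuous in $y$, and $(v,\dots,v)$ is a limit of vectors with distinct entries for which $A$ indexes the $r$ best. Hence its $\mathsf P_v$-probability is at most $\alpha$.

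Let $n\to\infty$ and sum over $A$. A completed run has discarded at least $k-m$ points, so

$$\binom{k-m}{r}\mathsf P_v(W_k<\infty)\leqslant\alpha\binom kr .$$

Thus $\mathsf P_v(W_k=\infty)>0$ for every $v$.

If $W_k=\infty$, then some pass never ends. So there are an integer $t$ and a set $I\subseteq\{1,\dots,k\}$ of size $m+1$ such that all evaluations after the $t$th are made in $I$. There are only countably many pairs $(t,I)$. We can therefore fix one pair, a number $\rho>0$, and a Borel subset $B$ of a unit interval with $p(B)>0$, such that this behaviour has $\mathsf P_v$-probability at least $\rho$ for all $v\in B$.

Let $n>t$. Suppose $v,y_1,\dots,y_k\in B$ and $|y_i-v|\leqslant n^{-1/2}$ for $i\in I$. Stop the run when it has made $n$ evaluations, or completes pass $k$, or is about to evaluate outside $I$ after the $t$th evaluation. Apply (1) to $\mathsf P_v$ and $\mathsf P_y$, in that order. The left side is at most $(t+1)/2$, and the stopped run makes $n$ evaluations with $\mathsf P_v$-probability at least $\rho$. Hence $\mathsf P_y(W_k\geqslant n)\geqslant\rho'$, where $\rho'>0$ depends only on $t$ and $\rho$.

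Finally, cut the unit interval into $\lceil\sqrt n\rceil$ equal cells. By Jensen's inequality, with probability at least $p(B)^k\lceil\sqrt n\rceil^{-m}$ all of $Y_1,\dots,Y_k$ lie in $B$ and those indexed by $I$ share a cell. Taking $v$ to be one of the latter proves the bound for $n>t$. Smaller $n$ follow by monotonicity. $\square$

The case $m=r=1$, $k=2$ is the obstruction found in [1]. The theorem shows that two incumbents cannot, at finite expected work, even guarantee a point in the better half more reliably than chance.

## 3. Implementing PRS with Three Incumbents

We first give an algorithm for general $m$, and then determine its cost for $m=3$. Throughout, $0<\alpha\leqslant1/2$.

### 3.1. DEFERRED DECISIONS

Fix $0<\eta\leqslant1$ and define

$$b_j=\lceil(1+\eta)^j\rceil,\qquad n_j=b_1+\dots+b_j,\qquad \omega_r=\frac{r^{-1-\eta}}{\zeta(1+\eta)},\qquad a(j,r)=\sqrt{2\log\frac{2}{\alpha\,\omega_j\omega_r}} .$$

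The weights $\omega_r$ decrease and sum to 1. Also $n_{j+1}/n_j\to1+\eta$ and $b_j\geqslant cn_j$.

Points are evaluated in batches, and the *level* of a point is the number of batches it has received. The algorithm keeps a threshold $U$, the smallest upper confidence bound found so far. The point that supplied it is the *leader*.

**Deferred decision acceptance–rejection search (DDARS)**

- Step 0. Set $k=0$ and $U=\infty$, and let the pool be empty.
- Step 1. Increment $k$. Add $x_k\sim\delta$ to the pool at level 0. Set $\kappa_k=1+m(1+\Lambda)$, where $\Lambda$ is the number of distinct points that have so far been leader.
- Step 2. If the pool has at most $m$ points, end the pass and go to Step 1.
- Step 3. Choose a pool point $i$ of lowest level, say $j-1$, and evaluate it $b_j$ times. Let $M_{i,j}$ be the mean of all its $n_j$ evaluations, and $M'_{i,j}$ the mean of the new batch. Let $\nu$ be the number of points, including $i$, that have ever reached level $j$. Compute
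$$L_{i,j}=M_{i,j}-\frac{\sigma a(j,\kappa_i)}{\sqrt{n_j}},\qquad U_{i,j}=M'_{i,j}+\frac{\sigma a(j,\nu)}{\sqrt{b_j}} .$$
- Step 4. If $U_{i,j}<U$, set $U=U_{i,j}$ and make $i$ the leader.
- Step 5. Discard every pool point that has a lower bound greater than $U$. Go to Step 2.

The lower bound for a candidate is governed by $\kappa_i$, which will be of order $\log i$. A union bound over all candidates would put $i$ in its place.

THEOREM 3.1. *DDARS tracks PRS at confidence $1-\alpha$. Moreover, for each $y$ and each $k>m$, the $\mathsf P_y$-probability of completing pass $k$ with a leader that is not among the $m$ best points so far is at most $\alpha$.*

*Proof.* Call a bound *false* if $U_{i,j}<y_i$ or $L_{i,j}>y_i$. Each pair $(j,\nu)$ is used at most once, and on a fresh batch. So the expected number of false upper bounds is at most $\sum_{j,\nu}\alpha\omega_j\omega_\nu/2=\alpha/2$. Likewise, given the history at its arrival, point $i$ ever has a false lower bound with probability at most $\alpha\omega_{\kappa_i}/2$.

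Let $i_1<i_2<\cdots$ be the successive PRS points, which are determined by $y$. Let $B_r$ be the event that $\kappa_{i_r}\geqslant r$ and $i_r$ has a false lower bound. Then $\sum_r\mathsf P_y(B_r)\leqslant\alpha/2$. Suppose that no $B_r$ occurs and no upper bound is false. We show by induction that no $i_r$ has a false lower bound.

Assume this for $i_1,\dots,i_{r-1}$. If one of these points, $i_s$, has been discarded, the leader at that moment had value at most $U<y_{i_s}$. That leader therefore arrived after $i_s$, and $i_s$ was an incumbent when it arrived. Each leader thus accounts for at most $m$ discarded points $i_s$, and at most $m$ more are still incumbents when $i_r$ arrives. Hence $r-1\leqslant m\Lambda+m$, that is, $\kappa_{i_r}\geqslant r$. Since $B_r$ does not occur, the induction is complete. In particular, a point $i_r$ is discarded only after a better point has arrived. This proves the first claim.

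For the second, note that $\kappa_i\geqslant m+1$ and $(m+1)\omega_{m+1}\leqslant1$. So with probability at least $1-\alpha$, no upper bound is false and none of the $m+1$ best of the first $k$ points has a false lower bound. One of these points has been discarded by the end of pass $k$. Its value exceeds $U$, and hence exceeds the value of the leader. $\square$

To analyse the work, we generate the errors for all points in advance and put

$$Z_{i,j}=\sqrt{n_j}\,(M_{i,j}-Y_i),\qquad Z'_{i,j}=\sqrt{b_j}\,(M'_{i,j}-Y_i).$$

These variables are standard normal, independent of the values, and independent for different $i$.

Whenever a $(j+1)$st batch is begun, with $j\geqslant 1$, the pool consists of $m+1$ points of level at least $j$. Any two of them satisfy

$$L_{i,j}\leqslant U\leqslant U_{i',j}. \tag{2}$$

Their values must therefore be close together, which is unlikely. Indeed, if $p$ has density $f$, then

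$$\mathsf P\Big(\max_{i\leqslant m+1}Y_i\leqslant s,\ \max_{i,i'\leqslant m+1}|Y_i-Y_{i'}|\leqslant t\Big)\leqslant(m+1)\,t^m\int_{-\infty}^sf^{m+1}. \tag{3}$$

To see this, choose which value is smallest, and fix the $m$ offsets of the others, which lie in $[0,t]$. Then apply Hölder's inequality to the resulting product of $m+1$ translates of $f\mathbf 1_{(-\infty,s]}$.

THEOREM 3.2. *If $p$ has a density with $\int f^{m+1}<\infty$, then for each $k$ there is $C$ such that DDARS satisfies*

$$\mathsf P(W_k\geqslant n)\leqslant C\Big(\frac{\log\log n}{n}\Big)^{m/2}\qquad(n\geqslant16).$$

*In particular, $\mathsf EW_k<\infty$ if $m\geqslant3$.*

*Proof.* If $W_k>kn_j$, a $(j+1)$st batch is begun in the first $k$ passes. During these passes $\kappa_i$ and $\nu$ are bounded in terms of $k$ and $m$. By (2), some $m+1$ of the first $k$ values have range at most $Cn_j^{-1/2}(\sqrt{\log2j}+Z^*)$, where $Z^*$ is the largest of their $|Z_{i,j}|$ and $|Z'_{i,j}|$. Conditioning on $Z^*$ and using (3) gives $\mathsf P(W_k>kn_j)\leqslant C(\log(2j)/n_j)^{m/2}$. The result follows because $n_j$ grows geometrically. $\square$

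With Theorem 2.1, this shows that for $k>m/(1-\alpha)$ the work has a finite $q$th moment exactly when $q<m/2$. No algorithm that tracks PRS with $m$ incumbents does better.

### 3.2. GROWTH OF THE EXPECTED WORK

We now take $m=3$ and impose the following condition.

**Condition R.** The distribution $p$ has bounded support with least point $g^*$, and a density with $\int f^4<\infty$. For some $\beta$, and all small $y>0$, $f(g^*+y)$ lies between two positive multiples of $y^{\beta-1}$.

This forces $\beta>3/4$. As an example, let $S$ be compact with $d\geqslant2$. Let $g$ be smooth near $S$, with nondegenerate critical points and with its global minimisers in the interior. Let $\delta$ have a bounded density that is bounded away from zero near those minimisers. By the Morse lemma, $f$ has at worst logarithmic singularities, and Condition R holds with $\beta=d/2$.

Define

$$\lambda_k=\log\frac1\alpha+\log\log(k+15),\qquad H_k=\begin{cases}k,&\beta>2,\\ k\log2k,&\beta=2,\\ k^{2/\beta},&\beta<2.\end{cases}$$

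THEOREM 3.3. *Under Condition R, DDARS with three incumbents satisfies $\mathsf EW_k\leqslant C\lambda_kH_k$, where $C$ depends only on $p$, $\sigma$ and $\eta$. If $\beta>2$, then for fixed $\alpha$,*

$$\limsup_{k\to\infty}\frac{\mathsf EW_k}{k\log\log k}\leqslant2(1+\eta)^2\sigma^2\,\mathsf E(Y_1-g^*)^{-2}.$$

*Proof.* Take $g^*=0$, and let $\bar y$ be the largest point of the support. Condition R gives $p(y)\geqslant cy^\beta$ on $[0,\bar y]$. It also gives $p(y)\leqslant Cy^\beta$ and $\int_0^yf^4\leqslant Cy^{4\beta-3}$ for all $y>0$.

We bound the work in a block of passes $k+1,\dots,k'$, where $k<k'\leqslant2k$. Put $\lambda=\lambda_k\geqslant1$ and $\epsilon=k^{-1/\beta}$. Let $h$ be the least $j\geqslant1$ with $n_j\geqslant\lambda\epsilon^{-2}$. Then $n_{h+1}\leqslant C\lambda\epsilon^{-2}$ and $\log h\leqslant C\lambda$.

*The threshold.* Call point $i$ *sound* if $Z_{i,j}\leqslant\sqrt{2\log(2/\omega_j)}$ for all $j$. Points are sound with probability at least $1/2$, independently of one another and of the values. A sound point has no false lower bound.

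Let $V_l$ be the smaller of $\bar y$ and the fourth smallest value of a sound point among the first $l$. Take $V_l=\bar y$ if there are fewer than four such points. If $V_l<\bar y$, one of four sound points with values at most $V_l$ has been discarded by the end of pass $l$, so $U<V_l$ from then on.

It follows that if point $i$ is in the pool, at level at least $j\geqslant1$, when a batch is begun after pass $l$, then

$$Y_i\leqslant V_l+\frac{a(j,\kappa_i)+|Z_{i,j}|}{\sqrt{n_j}} . \tag{4}$$

(This is trivial if $V_l=\bar y$.) A binomial variable $X$ satisfies $\mathsf P(X\leqslant3)\leqslant8\,\mathsf E2^{-X}$. Hence

$$\mathsf P(V_l>y)\leqslant8e^{-cly^\beta},\qquad \mathsf EV_l^\beta\leqslant\frac C{l+1}. \tag{5}$$

*The counters.* If point $i$ ever becomes leader, then either it has a false upper bound or $Y_i\leqslant V_{i-1}$. The latter event has probability $\mathsf Ep(V_{i-1})\leqslant C/i$. Thus $\mathsf E\kappa_{2k}\leqslant C\log2k\leqslant Ce^\lambda$, and

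$$\mathsf P(\log\kappa_{2k}>\lambda+s)\leqslant Ce^{-s}\qquad(s\geqslant0). \tag{6}$$

In particular, $\mathsf Ea(j,\kappa_i)^\beta\leqslant C\lambda^{\beta/2}$ for $i\leqslant2k$ and $j\leqslant h$.

Let $J_i$ be the highest level that point $i$ ever reaches. If $J_i>j$, then (4) holds with $l=i-1$, and its right side is independent of $Y_i$. Therefore

$$\mathsf P(J_i>j)\leqslant\frac Ci+C\Big(\frac\lambda{n_j}\Big)^{\beta/2}\qquad(i\leqslant2k,\ 1\leqslant j\leqslant h). \tag{7}$$

Let $N$ be the number of $i\leqslant2k$ with $J_i>h$. By (7), $\mathsf EN\leqslant C\log2k$. For $x\geqslant1$ define the event

$$G(x)=\{V_k\leqslant x\epsilon,\ \ \kappa_{2k}\leqslant e^{2x\lambda},\ \ N\leqslant e^{2x\lambda}\}.$$

By (5), (6) and Markov's inequality,

$$\mathsf P(G(x)^c)\leqslant Ce^{-cx^\beta}+Ce^{-x}. \tag{8}$$

*Batches numbered at most $h+1$.* The incumbents present at the start of the block receive at most $3n_{h+1}\leqslant C\lambda\epsilon^{-2}$ evaluations in such batches. A new point $i$ receives at most $T_i=n_{\min(J_i,h+1)}$, where $n_0=0$.

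For $i>k$, the first term in (7) is at most a constant times the second. So $\mathsf P(T_i>t\lambda)\leqslant Ct^{-\beta/2}$ for all $t>0$, and

$$\mathsf ET_i\leqslant\lambda\int_0^{C\epsilon^{-2}}\min(1,Ct^{-\beta/2})\,dt\leqslant\frac{C\lambda H_k}k . \tag{9}$$

*Later batches.* At most $K=3+\#\{k<i\leqslant k':J_i>h\}$ points receive such batches during the block. We first bound the moments of $K$.

On $G(x)$, inequality (4) shows that every $i$ counted here satisfies $Y_i\leqslant C\epsilon(x+|Z_{i,h}|)$. These last events are independent, and each has probability at most $Cx^\beta/k$. Thus

$$\mathsf P(K>3+s)\leqslant\mathsf P(G(x)^c)+e^{Cx^\beta-s}.$$

Taking $x=s^{1/(2\beta)}$ for $s\geqslant1$ shows that each moment of $K$ is bounded uniformly in $k$ and $\alpha$.

For $j>h$, let $E_j$ be the event that a $(j+1)$st batch is begun in the block. Put $u_j=n_j\epsilon^2/\lambda\geqslant1$ and $x=u_j^{1/(16\beta)}$. Then $\log j\leqslant Cx\lambda$. Also $\nu\leqslant N$ for every level $j$ batch in the first $2k$ passes. So on $G(x)$, all multipliers $a(j,\cdot)$ used in those passes are at most $C\sqrt{x\lambda}$.

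By (2) and (4), on $E_j\cap G(x)$ some four of the first $2k$ values have

$$\text{maximum}\leqslant C\epsilon(x+Z^*),\qquad \text{range}\leqslant C\epsilon\,u_j^{-1/2}(x+Z^*),$$

where $Z^*$ is the largest of their $|Z_{i,j}|$ and $|Z'_{i,j}|$. For each set of four indices, condition on $Z^*$ and apply (3). Since $k^4\epsilon^{4\beta}=1$, summing over these sets gives

$$\mathsf P(E_j\cap G(x))\leqslant Cu_j^{-3/2}\,\mathsf E(x+Z^*)^{4\beta}\leqslant Cu_j^{-5/4}.$$

With (8), this yields $\mathsf P(E_j)\leqslant Cu_j^{-5/4}$. By Hölder's inequality, the expected work in later batches is at most

$$\sum_{j>h}b_{j+1}(\mathsf EK^{10})^{1/10}\,\mathsf P(E_j)^{9/10}\leqslant C\lambda\epsilon^{-2}\sum_{j>h}u_j^{-1/8}\leqslant C\lambda\epsilon^{-2}.$$

The expected work in the block is therefore at most

$$\sum_{k<i\leqslant k'}\mathsf ET_i+C\lambda k^{2/\beta}, \tag{10}$$

which is at most $C\lambda H_k$ by (9). Any initial run of passes splits into such blocks by repeated halving, and the first pass costs nothing. Summing over the blocks proves the first claim.

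*The constant.* Let $\beta>2$, fix $\alpha$ and $t>0$, and let $k\to\infty$. Let $j$ be the largest index with $n_j\leqslant t\lambda$. Then $n_j\geqslant t\lambda/(1+\eta+o(1))$ and $\log j=o(\lambda)$. By (6), $a(j,\kappa_{2k})^2/\lambda$ is at most $2(1+\eta)$ plus a term tending to zero in probability. Also $V_k\to0$ in probability.

Since $T_i>t\lambda$ implies $J_i>j$, inequality (4) gives

$$\limsup_{k\to\infty}\ \max_{k<i\leqslant2k}\mathsf P(T_i>t\lambda)\leqslant p\big((1+\eta)\sqrt{2/t}\,\big).$$

The probabilities on the left are dominated by the integrable function $\min(1,Ct^{-\beta/2})$. Integrating over $t$, we obtain

$$\max_{k<i\leqslant2k}\mathsf ET_i\leqslant\big(2(1+\eta)^2\,\mathsf EY_1^{-2}+o(1)\big)\lambda .$$

The last term of (10) is $o(\lambda k)$, so summing over blocks proves the second claim. $\square$

### 3.3. UNLIMITED MEMORY

For the lower bound we allow much more freedom. A *list algorithm* may evaluate any of $x_1,\dots,x_k$ during pass $k$, and it may be designed with knowledge of $p$. It still does not use locations. After each pass it names a list of at most $m$ points, where $m$ is fixed. It *fails* at that pass if the list omits the PRS point.

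We require only that its probability of ever failing be at most $\alpha$ under $\mathsf P$. An algorithm with $m$ incumbents that tracks PRS at confidence $1-\alpha$ is a special case.

THEOREM 3.4. *Under Condition R, every such list algorithm satisfies $\mathsf EW_k\geqslant c\lambda_kH_k$ for all $k$ outside a set of logarithmic density zero, where $c>0$ depends only on $p$, $\sigma$ and $m$. If $\beta>2$, then*

$$\limsup_{k\to\infty}\frac{\mathsf EW_k}{k\log\log k}\geqslant2(1-\alpha)\sigma^2\,\mathsf E(Y_1-g^*)^{-2}.$$

*Proof.* Take $g^*=0$. We may assume that $\mathsf EW_k<\infty$ for all $k$. Fix an integer $D\geqslant2$ and $0<\theta\leqslant1/8$. Let $q_s$ be the probability that the first failure occurs in passes $D^s+1,\dots,D^{s+1}$.

Since $\sum_sq_s\leqslant\alpha$, at most $n^{1-\theta}$ indices $s\leqslant n$ have $q_s>\alpha s^{\theta-1}$. So the remaining indices have density one. Fix a large one of these, and put $k=D^s$ and $k'=D^{s+1}$.

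Choose $\epsilon$ with $p(\epsilon)=\theta/k'$, and let $I$ be uniform on $\{k+1,\dots,k'\}$, independently of the run. Let $\mathsf P^y$ be the law given that $Y_I=y$ and that all other values among the first $k'$ exceed $\epsilon$. Let $\mathsf Q$ be the average of $\mathsf P^z$ over $z\sim p$ conditioned on $z\leqslant\epsilon$. Let $A$ be the event that there is no failure in the first $k$ passes and that $I$ is not listed after pass $k'$.

We first show that $A$ is unlikely under $\mathsf Q$. With probability $(k'-k)p(\epsilon)(1-p(\epsilon))^{k'-1}\geqslant\theta/4$, exactly one of the first $k'$ values is at most $\epsilon$, and its index exceeds $k$. Given this, and calling that index $I$, the law is $\mathsf Q$. Moreover, $A$ then implies a first failure in passes $k+1,\dots,k'$. Hence

$$\mathsf Q(A)\leqslant4q_s/\theta\leqslant4\alpha s^{\theta-1}/\theta .$$

Next we show that $A$ is likely under $\mathsf P^y$ for most $y>\epsilon$. The first $k$ passes do not involve $Y_I$, so they are free of failure with $\mathsf P^y$-probability at least $1-\alpha-\theta$. Since the list has at most $m$ members,

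$$\int_{y>\epsilon}\mathsf P^y(I\text{ is listed after pass }k')\,dp(y)\leqslant\frac m{(k'-k)(1-\theta)}\leqslant\frac{4m}{k'} .$$

Thus $\mathsf P^y(A)\geqslant1-\alpha-2\theta$ for all $y>\epsilon$ outside a set $B$ with $p(B)\leqslant4m/(\theta k')$.

Let $T$ count the evaluations of point $I$ in the first $k'$ passes. Given $I$ and the other values, apply (1) to the alternatives $Y_I=y$ and $Y_I=z$, noting that $(y-z)^2\leqslant y^2$. Now average over $I$, the other values and $z$, using the convexity of $\mathrm{kl}$. For almost every $y>\epsilon$ outside $B$, this gives $y^2\,\mathsf E^yT/2\geqslant\psi_s$, where

$$\psi_s=(1-\alpha-2\theta)\Big(\log\frac1\alpha+(1-\theta)\log s-\log\frac4\theta\Big)-\log2 .$$

The excluded values of $y$ have total mass at most $u_0=(\theta+4m/\theta)/k'$, and $y^{-2}$ is decreasing. Therefore

$$\mathsf EW_{k'}\geqslant(k'-k)\,\mathsf ET\geqslant2(1-\theta)\Big(1-\frac1D\Big)k'\,\psi_s\int_{u_0}^1\frac{du}{p^{-1}(u)^2}, \tag{11}$$

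where $p^{-1}$ is the quantile function.

Now $p^{-1}(u)\leqslant Cu^{1/\beta}$ and $\log s=\log\log k'+O(1)$. With $D=2$ and $\theta=1/8$, the right side of (11) is at least $c\lambda_{k'}H_{k'}$ for large $s$. Since $W_k$ is nondecreasing, the bound extends, with a smaller $c$, to all indices between $k'$ and $2k'$. This proves the first claim.

If $\beta>2$, the integral in (11) tends to $\mathsf EY_1^{-2}$. Letting $s\to\infty$, and then $D\to\infty$ and $\theta\to0$, proves the second claim. $\square$

COROLLARY 3.5. *Assume Condition R with $\beta>2$. Over algorithms with three incumbents that track PRS at confidence $1-\alpha$,*

$$\inf\ \limsup_{k\to\infty}\frac{\mathsf EW_k}{k\log\log k}=2(1-\alpha)\sigma^2\int_S\frac{\delta(dx)}{(g(x)-g^*)^2}.$$

*The infimum over list algorithms with any fixed $m\geqslant3$ is the same.*

*Proof.* Theorem 3.4 gives the lower bound. For the upper bound take $0<\alpha'<\alpha$. With probability $(1-\alpha)/(1-\alpha')$ run DDARS with parameter $\alpha'$, and otherwise discard every point without evaluating it. This tracks PRS at confidence $1-\alpha$. Apply Theorem 3.3 and let $\alpha'$ and $\eta$ tend to zero. $\square$

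The factor $1-\alpha$ reflects only the option of abandoning the search at the outset. For the smooth objectives of Section 3.2, the corollary applies in dimensions five and above. The optimal order is $k\log k\log\log k$ in dimension four, and $k^{4/d}\log\log k$ in dimensions two and three.

### 3.4. OTHER NOISE DISTRIBUTIONS

No other additive noise requires more than three incumbents for the expected work to be finite.

THEOREM 3.6. *Suppose the errors are independent with one common distribution, which may be arbitrary and unknown. There is an algorithm with three incumbents that tracks PRS at confidence $1-\alpha$, and has $\mathsf EW_k<\infty$ for all $k$ whenever $p$ has a density with $\int f^4<\infty$.*

*Proof.* Divide pass $k\geqslant4$ into rounds $j=1,2,\dots$. In round $j$, evaluate each of the four pool points $4^j$ times. For each ordered pair $(i,i')$, average the signs of the $4^j$ paired differences, $i$ minus $i'$. As soon as an average exceeds $2^{-j}d_j$, where $d_j^2=2\log(6j^22^k/\alpha)$, discard the corresponding point $i$ and end the pass.

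The difference $\xi-\xi'$ of two errors is symmetric, so the signs have nonpositive mean if $y_i\leqslant y_{i'}$. By Hoeffding's inequality, the PRS point is discarded in pass $k$ with probability at most $3\sum_j\alpha2^{-k}/(6j^2)<\alpha2^{-k}$. Summing over $k$ gives the required confidence.

Let $R$ be the smallest range of any four of $Y_1,\dots,Y_k$. For the worst and best points of the pool, the mean sign is at least $\mathsf P(|\xi-\xi'|<R\mid R)$. This is at least $cR'$, where $R'=\min(R,1)$. Indeed, cut a fixed bounded interval of positive error probability into $O(1/R')$ cells shorter than $R'$, and apply the Cauchy–Schwarz inequality.

Round $j$ therefore fails to end the pass with conditional probability at most $\exp(-\frac12(c2^jR'-d_j)_+^2)$. The conditional expected work in the pass is then at most $C(1+R^{-5/2})$, with $C$ depending on $k$, $\alpha$ and the noise. This is integrable, since $\mathsf P(R\leqslant t)\leqslant Ct^3$ by (3). $\square$

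## 4. Conclusion

We have considered algorithms that see only noisy values and must retain the best point sampled so far. Under normal noise, the infinite expected work found in [1] persists with two incumbents, even for very weak worst-case guarantees on rank. With three incumbents it disappears for value densities in $L^4$. Under Condition R, three incumbents also attain the optimal order of total work, and for $\beta>2$ they approach the optimal constant, so further memory gains nothing asymptotically. We have not determined the best constants for $\beta\leqslant2$. Nor have we treated smooth objectives in one dimension, whose value densities violate Condition R.

## References

1. Alexander, D.L.J., Bulger, D.W., Calvin, J.M., Romeijn, H.E. and Sherriff, R.L. (2005), Approximate implementations of pure random search in the presence of noise. *Journal of Global Optimization* 31(4), 601–612.
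2. Assadi, S. and Wang, C. (2020), Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In: *Proceedings of the 52nd ACM Symposium on Theory of Computing*.
3. Assadi, S. and Wang, C. (2022), Single-pass streaming lower bounds for multi-armed bandits exploration with instance-sensitive sample complexity. In: *Advances in Neural Information Processing Systems* 35.
4. Carpentier, A. and Valko, M. (2015), Simple regret for infinitely many armed bandits. In: *Proceedings of the 32nd International Conference on Machine Learning*.
5. Chia, Y.L. and Glynn, P.W. (2013), Limit theorems for simulation-based optimization via random search. *ACM Transactions on Modeling and Computer Simulation* 23(3), Article 16.
6. Even-Dar, E., Mannor, S. and Mansour, Y. (2006), Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7, 1079–1105.
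7. Farrell, R.H. (1964), Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35, 36–72.
8. Gupta, S.S. (1965), On some multiple decision (selection and ranking) rules. *Technometrics* 7, 225–245.
9. Jang, K., Komiyama, J. and Yamazaki, K. (2024), Fixed confidence best arm identification in the Bayesian setting. arXiv:2402.10429.
10. Jin, T., Huang, K., Tang, J. and Xiao, X. (2021), Optimal streaming algorithms for multi-armed bandits. In: *Proceedings of the 38th International Conference on Machine Learning*. Corrected version, arXiv:2410.17835.
11. Kaufmann, E., Cappé, O. and Garivier, A. (2016), On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17(1), 1–42.
12. Paulson, E. (1964), A sequential procedure for selecting the population with the largest mean from $k$ normal populations. *Annals of Mathematical Statistics* 35, 174–180.
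13. *The shape of sample complexity in Bayesian best-arm identification* (2026). arXiv:2612.24843.
14. Zhou, Z. and Spall, J.C. (2026), Blind random search with noisy measurements: almost sure convergence and convergence rates. arXiv:2610.33302.
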